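# Minimax rates of uniform convergence for the censored additive regression function under insufficient follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debbarh and Viallon [6] showed that an additive regression function can be estimated uniformly at a univariate rate from right censored data when follow-up is long enough. We ask what remains of this when a positive fraction of the subjects is still under observation at the end $\tau$ of the study. The response is a bounded function of the lifetime $Y$, the $d\ge2$ covariates have a positive Lipschitz density on a cube, and the components have smoothness $s\ge1$. The function $p(x)=\mathbb P(Y>\tau\mid X=x)$ has smoothness $\beta$, and its unknown zero set controls the $L^2$ norm of additive functions. The minimax rate in sup norm is then
$$\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+\frac1{(\log n)^2}\Big(\frac{\log n}{n}\Big)^{\beta/(\nu\beta+d)}.$$
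Here $\nu=1$ if censoring is independent of $(X,Y)$, and $\nu=2$ under the weaker condition of Stute used in [6]. The lower bound requires a response that varies both before and after $\tau$, and a small enough prescribed fraction of survivors. Its second term is present even for constant regression functions. That term disappears if a union of cubes of a fixed grid, inside the zero set, already controls additive functions.

## Contents

1. Introduction
2. Hypotheses-Notations
3. Main results
4. Application
5. Proofs

Appendix

References

## 1. Introduction

Let $Y\ge0$ be a lifetime, $C\ge0$ a censoring time and $X$ a vector of covariates in $I=[0,1]^d$, $d\ge2$. We observe $n$ independent copies of $(Z,\delta,X)$, where $Z=\min(Y,C)$ and $\delta=\mathbb 1\{Y\le C\}$. For a given measurable $\psi$ with $|\psi|\le1$, the target is the additive regression function
$$m(x)=\mathbb E\big(\psi(Y)\mid X=x\big)=\sum_{\ell=1}^d m_\ell(x_\ell).\tag{1.1}$$
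Up to scaling, this includes the conditional mean of a bounded lifetime.

Without censoring, additivity removes the curse of dimensionality [14]. Debbarh and Viallon [6] combined the inverse probability weights of [11] with marginal integration and obtained a uniform law of the logarithm with univariate normalization. Projection estimators were studied in [3]. Assumption $(\mathbf A)$ of [6] requires either that $\psi$ vanish before the end of follow-up, or that all lifetimes end before it. We study how far this requirement can be weakened.

Suppose that the study stops at time $\tau$, and set
$$p(x)=\mathbb P(Y>\tau\mid X=x),\qquad \mathcal R=\{x\in I:p(x)=0\}.$$
Borrowing a word from Remark 2.1 of [6], we call $\mathcal R$ the *fair set*. An unstructured regression function is in general identified only on $\mathcal R$. An additive one may be determined on all of $I$ by its values on $\mathcal R$, even at points where every subject is censored. The difficulty is that $\mathcal R$ is unknown.

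We find the exact cost of this difficulty, under the hypotheses of Section 2. There is no loss in rate when a union of cubes of a fixed grid, contained in $\mathcal R$, stably determines additive functions (Theorem 3.1). If we only know that $\mathcal R$ itself does so and that $p$ has smoothness $\beta$, the dimension reappears (Theorem 3.2). The univariate rate then survives if and only if $\beta\ge sd/(s+1)$ under fully independent censoring. Under the independence condition $(C.1)$ of [6], it survives if and only if $\beta\ge sd$.

The use of lightly censored regions has a long history. Van Keilegom and Akritas [17] transfer tail information from them in location-scale models with a common error law. Identification at infinity in selection models [1, 5] rests on a similar idea, as does the identification of linear censored regression in [10]. Here the regression function is nonparametric and there is no common error law.

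The closest minimax result that we know is due to Carpentier, Delattre, Roquain and Verzelen [4]. They estimate the minimum of $n$ Gaussian means, and obtain the rate $(\log n)^{-3/2}$ when a fixed fraction of the means attains it. Like them, we use Chebyshev polynomials and the moment matching method of [12]. For $\nu=1$, our second term also occurs as a lower bound for entropy estimation over Hölder balls; see [7] and [8, Theorem 2]. The upper bounds in those papers are larger by a power of $\log n$. To obtain matching logarithms, we estimate a polynomial on many dyadic scales at once and discard the products of high total level. Truncated Haar expansions were used for cubic functionals in [9].

## 2. Hypotheses-Notations

Fix $s\ge1$, $\beta>0$, $L\ge2$, $\tau>0$, $\kappa,\eta\in(0,1)$ and an integer $K\ge1$. The class $\mathcal H(\beta,L)$ consists of the functions whose partial derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $L$, those of order $k$ being $(\beta-k)$-Hölder with constant $L$. The norms $\|\cdot\|_q$ refer to Lebesgue measure on the unit cube. We write $G(t)=\mathbb P(C\ge t)$.

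We consider two independence conditions.

$(I.1)$ $C$ is independent of $(X,Y)$.

$(I.2)$ $C$ is independent of $Y$, and $\mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Y)$.

The first implies the second. Condition $(I.2)$ is due to Stute [15] and is $(C.1)$ in [6], while $(I.1)$ is used in Paragraph 3.1 of [6]. The next three hypotheses are always in force.

$(M.1)$ $X$ has a density $f\in\mathcal H(1,L)$ on $I$, with $f\ge1/L$.

$(M.2)$ Equation (1.1) holds with $m_\ell\in\mathcal H(s,L)$ for every $\ell$.

$(M.3)$ $C\le\tau$, the law of $C$ has no atom in $[0,\tau)$, and $\mathbb P(C=\tau,Y>\tau)\ge\eta$.

**Remark 2.1.** *Hypothesis $(M.3)$ describes a study with dropout and a fixed maximal follow-up. In contrast with [6], the censoring law has an atom at its endpoint. Nothing is assumed about the law of $Y$ beyond $\tau$, apart from (1.1).*

Call a Borel set $R\subset I$ *determining* if
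$$\int_Rg^2\ge\kappa\int_Ig^2\quad\text{for every additive }g\in L^2(I).$$
We replace $(\mathbf A)$ by one of the following conditions.

$(F.1)$ $p$ vanishes almost everywhere on a determining union of cubes of the grid of mesh $1/K$.

$(F.2)$ $p\in\mathcal H(\beta,L)$, and $\mathcal R$ is determining.

Among the laws satisfying $(M.1\text{-}2\text{-}3)$, let $\mathcal P_0$ be the class defined by $(I.2)$ and $(F.1)$. For $\nu=1,2$, let $\mathcal P_\nu$ be the class defined by $(I.\nu)$ and $(F.2)$. In all three classes the determining set is unknown.

**Remark 2.2.** *We always write an additive function as $g=\sum_\ell g_\ell(x_\ell)$ with $\int g_\ell=0$ for $\ell\ge2$. Then $\|g\|_2^2=\sum_\ell\|g_\ell\|_2^2$ and $g^2\le d\sum_\ell g_\ell^2$. Hence, if all coordinate hyperplane sections of a set $E$ have $(d-1)$-volume at most $t$,*
$$\int_Eg^2\le d\,t\,\|g\|_2^2.\tag{2.1}$$
*In particular, $I\setminus E$ is determining when $t\le(1-\kappa)/d$.*

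For the lower bounds we also need the following condition.

$(\Psi)$ $\psi$ is constant neither on $(0,\tau]$ nor on $(\tau,\infty)$.

It holds for $\psi(y)=\min(y,T)/T$ whenever $T>\tau$.

We now define the estimator. To lighten notation, suppose that we have four independent samples $\mathcal D_1,\dots,\mathcal D_4$ of size $n$. This affects the rates only through constants. Set
$$\epsilon=\frac{\log n}{n},\qquad h=\frac1{\lfloor\epsilon^{-1/(2s+1)}\rfloor},\qquad r=\frac1{\lfloor\epsilon^{-1/(\nu\beta+d)}\rfloor}.$$
Let $G_n^\star$ be the Kaplan–Meier estimator of $\mathbb P(C>\cdot)$ computed from $\mathcal D_1$, and let $\widehat G(t)=\max\{\eta,G_n^\star(t-)\}$. To each remaining observation attach
$$Y^\star=\frac{\delta\psi(Z)}{\widehat G(Z)},\qquad V^{(1)}=\mathbb 1\{Z=\tau,\delta=0\},\qquad V^{(2)}=1-\frac{\delta}{\widehat G(Z)}.$$

Partition $[0,1]$ into intervals of length $h$. A *slab* is a set $\Sigma=\{x:x_\ell\in J\}$, where $J$ is one of these intervals. Let $\Phi$ be the family of functions
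$$\varphi(x)=\Big(\frac{x_\ell-\inf J}{h}\Big)^k\,\mathbb 1\{x_\ell\in J\},\qquad k=0,\dots,\lceil s\rceil-1,$$
and let $\mathcal S$ be its linear span. Given a weight function $w$, let $\widetilde m\in\mathcal S$ solve
$$\sum_{i\in\mathcal D_4}w(X_i)\,g(X_i)\{Y_i^\star-\widetilde m(X_i)\}=0\quad\text{for all }g\in\mathcal S.\tag{2.2}$$
The estimator $\widehat m_n$ is $\widetilde m$ truncated to $[-1,1]$. It is set to zero if any step of its construction is undefined. It remains to choose $w$.

For $\mathcal P_0$, the weight $w$ is the indicator of the union of those cubes $Q$ of the grid of mesh $1/K$ for which
$$\frac1{nh}\sum_{i\in\mathcal D_2}V_i^{(2)}\mathbb 1\{X_i\in Q\cap\Sigma\}\le A_0h^s\quad\text{for every slab }\Sigma.\tag{2.3}$$

For $\mathcal P_\nu$, write $V=V^{(\nu)}$, and call *cells* the cubes of the grid of mesh $r$. Let $\Omega$ be the union of the cells $Q$ for which
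$$\widehat\pi_Q:=\frac1{nr^d}\sum_{i\in\mathcal D_2}V_i\mathbb 1\{X_i\in Q\}\le Ar^\beta.\tag{2.4}$$
Put $\beta_1=sd/(s+1)$ and $\beta_2=sd$. Then $\beta\ge\beta_\nu$ is equivalent to $\beta/(\nu\beta+d)\ge s/(2s+1)$. In that case take $w=\mathbb 1_\Omega$.

If $\beta<\beta_\nu$, set $D=\lfloor c_0\log n\rfloor$, $M=M_0D$ and $W=e^{W_0D}$. With $T_D$ the Chebyshev polynomial of degree $D$, define
$$F_D(u)=\frac{1-T_D(1-2u)}{2D^2u}=\sum_{k=0}^{D-1}b_ku^k.$$
Take from $\mathcal D_3$ disjoint groups $\mathcal G_1,\dots,\mathcal G_D$, whose sizes are independent Poisson variables with mean $\lambda=n/(2D)$. Let $Q_j(x)$ be the cube of the grid of mesh $2^{-j}r$ containing $x$. Set $\widehat u_{i,-1}=0$ and
$$\widehat u_{i,j}(x)=\frac1{\lambda Br^\beta(2^{-j}r)^d}\sum_{t\in\mathcal G_i}V_t\mathbb 1\{X_t\in Q_j(x)\},\qquad j\ge0,$$
$$\widetilde w(x)=\sum_{k=0}^{D-1}b_k\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le M}}\ \prod_{i=1}^k\big\{\widehat u_{i,j_i}(x)-\widehat u_{i,j_i-1}(x)\big\}.\tag{2.5}$$
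The term $k=0$ equals $b_0$. The weight $w$ is $\widetilde w\mathbb 1_\Omega$ truncated to $[-W,W]$.

**Remark 2.3.** *The constants $A_0,A,B,M_0,W_0,c_0$ are chosen in Section 5 from the parameters of the class. We do not address adaptation to these parameters. Unlike [6], we treat a single $\psi$ and do not seek exact constants.*

## 3. Main results

Set
$$\rho_{0,n}=\Big(\frac{\log n}n\Big)^{s/(2s+1)},\qquad\rho_{\nu,n}=\frac1{(\log n)^2}\Big(\frac{\log n}n\Big)^{\beta/(\nu\beta+d)},\quad\nu=1,2.$$
For a class $\mathcal P$ and a sequence $\rho_n$, consider the following two statements, in which $c$ and $c'$ are some positive constants:
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat m_n-m\|_\infty>c'\rho_n\big)=O(n^{-2}),\tag{3.1}$$
$$\liminf_{n\to\infty}\ \inf_{\check m_n}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check m_n-m\|_\infty\ge c\rho_n\big)\ge\tfrac12.\tag{3.2}$$
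The infimum is over all estimators, randomized or not.

**Theorem 3.1.** *Statement (3.1) holds for $\mathcal P=\mathcal P_0$ and $\rho_n=\rho_{0,n}$. If $(\Psi)$ holds, $K\ge2d/(1-\kappa)$ and $\eta$ is small enough, so does (3.2).*

Our main result concerns fair sets of unrestricted shape.

**Theorem 3.2.** *Let $\nu\in\{1,2\}$. Statement (3.1) holds for $\mathcal P=\mathcal P_\nu$ and*
$$\rho_n=\rho_{0,n}+\rho_{\nu,n}.$$
*If $(\Psi)$ holds and $\eta$ is small enough, so does (3.2). In that case the univariate rate $\rho_{0,n}$ is attainable over $\mathcal P_\nu$ if and only if $\beta\ge\beta_\nu$.*

Here "small enough" means below a positive constant that depends on $\psi$ and the other fixed parameters, but not on $n$.

Take for instance $\beta=s$. Under $(I.1)$, the univariate rate holds exactly when $d\le s+1$. Under $(I.2)$, it fails for every $d\ge2$, and the minimax rate is the $d$-variate rate $(\log n/n)^{s/(2s+d)}$ divided by $(\log n)^2$. These conclusions hold for every $\kappa<1$, so they persist when the fair set is required to fill nearly the whole cube.

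The proofs are in Section 5. The test (2.4) keeps the fair set and removes the cells on which $p$ is much larger than $r^\beta$. The polynomial $F_D$ then reduces the remaining bias by a factor $D^2$. For the lower bound, we shift $m$ by a constant and hide the shift among the lifetimes that exceed $\tau$.

The two values of $\nu$ arise as follows. Under $(I.1)$, survivors at time $\tau$ measure $p$ with a variance proportional to $p$. Under $(I.2)$, all long-lived subjects in a region may drop out early, and the variance need not vanish with $p$.

### 3.1. Extensions

The limit laws of [6] concern one fixed distribution, whereas the unfavourable law in (3.2) may change with $n$. The obstruction persists for a fixed law.

**Theorem 3.3.** *Let $\nu\in\{1,2\}$, assume $(\Psi)$, and let $\eta$ be small enough. Fix $x_0\in I$ and a positive sequence $t_n\to0$. For every sequence of estimators $\check m_n$ there is a law in $\mathcal P_\nu$, with $X$ uniform and $m$ constant, under which*
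$$\limsup_{n\to\infty}\frac{|\check m_n(x_0)-m(x_0)|}{t_n\,\rho_{\nu,n}}=\infty\quad\text{with positive probability.}$$

## 4. Application

The results determine the order of the width of asymptotic 100% confidence bands such as those in Section 4 of [6]. By (3.1) and the Borel–Cantelli lemma, under each law of the class the band
$$\big[\widehat m_n(x)-c'\rho_n,\ \widehat m_n(x)+c'\rho_n\big],\qquad x\in I,$$
almost surely contains $m$ for all large $n$.

Conversely, the midline of a band is an estimator. Thus, whenever (3.2) holds, no band of width $o(\rho_n)$ has coverage tending to one uniformly over the class. Under the hypotheses of Theorem 3.3, a band with deterministic width $o(\rho_{\nu,n})$ cannot even contain $m$ eventually almost surely under each separate law of $\mathcal P_\nu$.

### Illustration: a short study of long lifetimes

Let $R_\ell=\{x:x_j\le1/K\text{ for all }j\ne\ell\}$ and $R=\bigcup_\ell R_\ell$. This set is determining for some $\kappa=\kappa(d,K)>0$. Indeed, the coordinates are independent under the uniform law on $R_\ell$. Hence the variance of $g_\ell$ on $[0,1]$ is at most $K^{d-1}\int_Rg^2$. This bounds $\|g-\int g\|_2$, and the triangle inequality in $L^2(R)$ then bounds $|\int g|$.

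Now let $d\ge3$ and $Y=X_1+\dots+X_d+U$, where the $d+1$ summands are independent and uniform on $[0,1]$. To estimate $\mathbb E(Y\mid X)$, assumption $(\mathbf A)$ requires follow-up beyond time $d+1$. However, with $K=d$ we have $Y<3$ whenever $X\in R$. Theorem 3.1 therefore gives the univariate rate on the whole cube with $\tau=3$, with constants that depend on $d$. This includes the region $\sum_\ell x_\ell>3$, where no lifetime is ever observed.

## 5. Proofs

Throughout, $n$ is large, and the constants in $\lesssim$ and $O(\cdot)$ are uniform over the class considered. "With high probability" means outside an event of probability $O(n^{-2})$. We treat the four samples in order, each conditionally on the good events for the preceding ones. We repeatedly use
$$\epsilon\le h^{2s+1}\lesssim\epsilon,\qquad\epsilon\le r^{\nu\beta+d}\lesssim\epsilon,\qquad h\ge\epsilon^{1/3}.$$
Piecewise Taylor expansion provides $m_h\in\mathcal S$ with $\|m-m_h\|_\infty\lesssim h^s$.

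### 5.1. Three preliminary lemmas

**Lemma 5.1.** *With high probability, $\mathcal D_1$ is such that, for almost every $x$, the function $a(x)=\mathbb E(Y^\star\mid X=x)$ and the variable $V^{(2)}$ satisfy*
$$|a(x)-m(x)|\le p(x)+O(\sqrt\epsilon),\qquad\mathbb E(V^{(2)}\mid X=x)=p(x)+O(\sqrt\epsilon).\tag{5.1}$$

PROOF. By $(M.3)$, both $G(t)$ and $\mathbb P(Y>t)$ are at least $\eta$ for $t\le\tau$. Ties between $Y$ and $C$ before $\tau$ have probability zero. Inequality A.1, applied to $C$ censored by $Y$, thus gives $\sup_{t\le\tau}|\widehat G(t)-G(t)|\lesssim\sqrt\epsilon$ with high probability. By $(I.2)$, $\mathbb E(\delta\mid X,Y)=G(Y)$, so that
$$a(x)=\mathbb E\Big(\psi(Y)\mathbb 1\{Y\le\tau\}\frac{G(Y)}{\widehat G(Y)}\,\Big|\,X=x\Big).$$
This gives the first claim. The same identity with $\psi=1$ gives the second. □

For a finite signed measure $\mu$ and a bounded function $g$, write
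$$[g]_\mu=h^{-1}\max_{\varphi\in\Phi}\Big|\int\varphi g\,d\mu\Big|.$$
We identify a density with its measure. The next lemma passes from $L^2$ to uniform bounds, as is done in the theory of backfitting [13].

**Lemma 5.2.** *Let $W\ge1$. Suppose that $\int g^2d\mu\gtrsim\|g\|_2^2$ on $\mathcal S$, and that $|\mu|(\Sigma\cap\Sigma')\lesssim Wh^2$ for any two slabs in different directions. Then $\|g\|_\infty\lesssim W[g]_\mu$ for all $g\in\mathcal S$.*

PROOF. Put $t=[g]_\mu$, and let $v=g_\ell\mathbb 1\{x_\ell\in J\}$ be one polynomial piece of $g$. Equivalence of norms on polynomials gives
$$\|v\|_1\asymp h\|v\|_\infty,\qquad\|v\|_2^2\asymp h\|v\|_\infty^2,\qquad\Big|\int vg\,d\mu\Big|\lesssim t\|v\|_1.$$
Summing over the pieces, $\|g\|_2^2\lesssim\int g^2d\mu\lesssim t\sum_\ell\|g_\ell\|_1\lesssim t\|g\|_2$. Hence $\|g\|_2\lesssim t$.

For $j\ne\ell$, summing over the slabs in direction $j$ gives $|\int vg_j\,d\mu|\lesssim Wh\|v\|_\infty\|g_j\|_1$. Since $v\in\mathcal S$,
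$$h\|v\|_\infty^2\lesssim\int v^2d\mu=\int vg\,d\mu-\sum_{j\ne\ell}\int vg_j\,d\mu\lesssim Wth\|v\|_\infty.$$
Thus every piece is $O(Wt)$, and so is $g$. □

**Lemma 5.3.** *Let $w$ and $g^*\in\mathcal S$ be independent of $\mathcal D_4$. Suppose that $\|g^*\|_\infty\le2$, that $|w|\le W$ with $1\le W\le n^{1/10}$, and that*
$$\int g^2wf\ge\frac\kappa{4L}\|g\|_2^2\quad\text{for all }g\in\mathcal S.\tag{5.2}$$
*Then, with high probability, (2.2) has a unique solution and*
$$\|\widetilde m-g^*\|_\infty\lesssim W[a-g^*]_{wf}+W^2h^s.$$

PROOF. Let $\mu$ put mass $w(X_i)/n$ at $X_i$ for each $i\in\mathcal D_4$. All the bounds below follow from Inequality A.2, applied to $O(h^{-2})$ averages.

The difference $\int\varphi\varphi'd\mu-\int\varphi\varphi'wf$ is $O(W\sqrt{h\epsilon})$ when $\varphi$ and $\varphi'$ have the same slab. It is zero for distinct parallel slabs, and $O(Wh\sqrt\epsilon)$ otherwise. The symmetric matrix of these differences thus has absolute row sums $O(W\sqrt\epsilon)$.

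Every $g\in\mathcal S$ can be written $\sum c_\varphi\varphi$ with $h\sum c_\varphi^2\lesssim\|g\|_2^2$. Therefore
$$\Big|\int g^2d\mu-\int g^2wf\Big|\lesssim W\sqrt\epsilon\,h^{-1}\|g\|_2^2\le W\epsilon^{1/6}\|g\|_2^2=o(1)\|g\|_2^2.$$
Also $|\mu|(\Sigma\cap\Sigma')\lesssim W(h^2+h\sqrt\epsilon)\lesssim Wh^2$. So (2.2) has a unique solution, and Lemma 5.2 applies to $\mu$. Finally, (2.2) gives
$$[\widetilde m-g^*]_\mu=\max_\varphi\Big|\frac1{nh}\sum_{i\in\mathcal D_4}(w\varphi)(X_i)\{Y_i^\star-g^*(X_i)\}\Big|\le[a-g^*]_{wf}+O\big(W\sqrt{\epsilon/h}\big),$$
and $\sqrt{\epsilon/h}\le h^s$. □

### 5.2. Proof of Theorem 3.1

**Upper bound part**

By (5.1) and Inequality A.2, we can choose $A_0$ so that, with high probability, every statistic in (2.3) is within $A_0h^s$ of $h^{-1}\int_{Q\cap\Sigma}pf$. All the cubes in $(F.1)$ are then retained, which gives (5.2). Moreover, $h^{-1}\int_\Sigma wpf\le2K^dA_0h^s$ for every slab. By (5.1), $[a-m_h]_{wf}\lesssim h^s$. Lemma 5.3 with $W=1$ and $g^*=m_h$ proves (3.1).

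**Lower bound part**

We first describe a family of laws that serves for all three theorems. By $(\Psi)$, there are $y_0,y_1\in(0,\tau]$ and $y_2,y_3>\tau$ such that the values $\psi_i=\psi(y_i)$ satisfy $\psi_0<\psi_1$ and $\psi_2<\psi_3$. Put $m_*=(\psi_0+\psi_1)/2$. Given functions $q_2,q_3,m$, define $q_0,q_1$ by
$$\sum_{i=0}^3q_i=1,\qquad\sum_{i=0}^3\psi_iq_i=m.\tag{5.3}$$
There is a $c_*>0$ such that $q_0,q_1\ge1/4$ whenever $|q_2|$, $|q_3|$ and $|m-m_*|$ are at most $c_*$.

Let $K\ge2d/(1-\kappa)$; for Theorems 3.2 and 3.3, any such integer will do. Fix a nonzero $C^\infty$ function $p_0$ supported in $[0,1/K]^d$, with $0\le p_0\le c_*/2$ and $2p_0\in\mathcal H(\beta,L/2)$. The smallness required of $\eta$ is $\eta\le\int p_0$. Suppose that
$$|m-m_*|\le c_*,\qquad p_0\le q_i\le c_*,\qquad\int q_i\le2\int p_0,\qquad i=2,3.\tag{5.4}$$

Let $X$ be uniform and $\mathbb P(Y=y_i\mid X=x)=q_i(x)$. Given $(X,Y)=(x,y_i)$, let $C=\tau$ with probability
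$$\frac12\quad\text{if }\nu=1\text{ or }i\le1,\qquad\qquad\frac{p_0(x)\int q_i}{2q_i(x)\int p_0}\quad\text{if }\nu=2\text{ and }i\ge2.$$
By (5.4), the latter number lies in $[0,1]$. Otherwise let $C=U$, where $U$ is an independent uniform variable on $(0,\min(y_0,y_1))$.

In both cases $\mathbb P(C=\tau\mid Y)=1/2$ and $\mathbb P(Y\le C\mid X,Y)=\frac12\mathbb 1\{Y\le\tau\}$, and $(I.\nu)$ holds. Hypothesis $(M.1)$ is clear. So is $(M.3)$, because $p=q_2+q_3\ge2p_0$.

Given $X=x$, the observation $(Z,\delta)$ is $(y_0,1)$, $(y_1,1)$, $(\tau,0)$ or $(U,0)$, with respective probabilities
$$\frac{q_0}2,\quad\frac{q_1}2,\quad p^\circ,\quad\frac{1+p}2-p^\circ,\qquad\text{where }p^\circ=\begin{cases}p/2,&\nu=1,\\[2pt] p_0\int p\big/\big(2\int p_0\big),&\nu=2.\end{cases}\tag{5.5}$$
Since $p_0\le p^\circ\le p\le1/2$, all these probabilities except $p^\circ$ are at least $1/8$.

Now take $\nu=1$ and $q_2=q_3=p_0$. Let $\chi\ge0$ be a $C^\infty$ function supported in $(0,1)$, with maximum $1$, and consider
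$$m^{(j)}(x)=m_*+c_1h^s\chi(x_1/h-j),\qquad0\le j<1/h.$$
For small $c_1$, the corresponding laws belong to $\mathcal P_0\cap\mathcal P_1\cap\mathcal P_2$, by Remark 2.2. The functions $m^{(j)}$ are $c_1h^s$ apart in sup norm.

Relative to $m=m_*$, only the first two probabilities in (5.5) change, by $O(c_1h^s)$ on a single slab. The Kullback–Leibler divergence for $n$ observations is therefore $O(c_1^2nh^{2s+1})$. For small $c_1$ this is at most $\frac14\log(1/h)$. By Fano's inequality, every rule for recovering $j$ has maximal error probability at least $3/4-o(1)$. This proves (3.2) with $\rho_n=\rho_{0,n}$ for all three classes. □

### 5.3. Proof of Theorem 3.2

**Upper bound part**

Let $\pi=G(\tau)pf$ if $\nu=1$, and $\pi=pf$ if $\nu=2$. Then $\eta p/L\le\pi\le Lp$ and $|V|\le1/\eta$. Furthermore, with the convention $\pi^0=1$,
$$f(x)\,\mathbb E(V\mid X=x)=\pi(x)+O(r^{\beta+1}),\qquad f(x)\,\mathbb E(V^2\mid X=x)\lesssim\pi(x)^{2-\nu}.\tag{5.6}$$
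For $\nu=1$, both left-hand sides equal $\pi(x)$, by $(I.1)$. For $\nu=2$, use (5.1) and $\sqrt\epsilon\le r^{\beta+d/2}\le r^{\beta+1}$. Set $\gamma=\min(\beta,1)$.

**Lemma 5.4.** *For suitable $A$ and $B$, with high probability, $\Omega$ contains $\mathcal R$ up to a null set, and $u=\pi/(Br^\beta)$ satisfies, on each cell of $\Omega$,*
$$0\le u\le1,\qquad|u(x)-u(y)|\lesssim(|x-y|/r)^\gamma.\tag{5.7}$$

PROOF. Let $\pi_Q$ be the average of $\pi$ on the cell $Q$. We have $\epsilon/r^d\le r^{\nu\beta}$. So (5.6) and Inequality A.2 give, with high probability and for all cells,
$$|\widehat\pi_Q-\pi_Q|\lesssim\big(\pi_Q^{2-\nu}r^{\nu\beta}\big)^{1/2}+r^\beta.$$
For either $\nu$, it follows that, for some constant $A_1$,
$$|\widehat\pi_Q-\pi_Q|\le\pi_Q/2+A_1r^\beta.\tag{5.8}$$

The gradient of a $C^1$ function vanishes at the Lebesgue density points of its zero set. By iteration, all derivatives of $p$ of order less than $\beta$ vanish almost everywhere on $\mathcal R$. If $Q\cap\mathcal R$ has positive measure, Taylor's formula at such a point gives $\sup_Qp\lesssim r^\beta$. By (5.8), all these cells pass the test (2.4) when $A$ is large.

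Conversely, by (5.8), the average of $p$ on a retained cell $Q$ is $O(r^\beta)$. Let $P$ be the Taylor polynomial of $p$ of degree $\lceil\beta\rceil-1$ at the centre of $Q$. Since $p\ge0$ and $|p-P|\lesssim r^\beta$ on $Q$, the average of $|P|$ on $Q$ is $O(r^\beta)$. Equivalence of norms gives
$$\sup_Q|P|+r\sup_Q|\nabla P|\lesssim r^\beta.$$
Hence $\sup_Qp\lesssim r^\beta$. If $\beta>1$, we also get $\sup_Q|\nabla p|\lesssim r^{\beta-1}$. If $\beta\le1$, the increments of $p$ are bounded directly by the Hölder condition. Since $f$ is Lipschitz, (5.7) follows for large $B$. □

*The case $\beta\ge\beta_\nu$.* Here $r^\beta\lesssim h^s$. By Lemma 5.4 and (5.1), $w=\mathbb 1_\Omega$ satisfies (5.2), and $|a-m_h|\lesssim h^s$ on $\Omega$. Lemma 5.3 gives (3.1).

*The case $\beta<\beta_\nu$.* Now both $r$ and $h^sr^{-\beta}$ are bounded by negative powers of $n$. The total size of the Poisson groups exceeds $n$ with exponentially small probability, so we may argue as if $\mathcal D_3$ were infinite. The groups are then independent Poisson processes. In particular, the restrictions of $w$ to distinct cells are independent. Let $\overline w$ be the expectation of $w$ given $\mathcal D_1$ and $\mathcal D_2$.

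**Lemma 5.5.** *There are $M_0$ and $W_0$ such that, for every sufficiently small $c_0$,*
$$|\overline w-F_D(u)|\le2e^{-D}\quad\text{on }\Omega.$$

PROOF. The zeros of $F_D$ are real and positive, so its coefficients alternate in sign. Hence $\sum_k|b_k|=F_D(-1)\le T_D(3)\le6^D$.

We require $c_0\le1/2$ and $2^{-M}\ge r$. For any $M_0$, both hold when $c_0$ is small. Under these requirements, the constants $A_2,A_3\ge1$ below do not depend on $M_0$, $W_0$ or $c_0$.

Fix $x\in\Omega$. Put $u_j=\mathbb E\widehat u_{i,j}(x)$ for $-1\le j\le M$, and $u_j=u(x)$ for $j>M$. By (5.6) and (5.7), for $0\le j\le M$,
$$|u_j-u(x)|\lesssim2^{-j\gamma}+r\lesssim2^{-j\gamma}.$$
The differences $\Delta_j=u_j-u_{j-1}$, $j\ge0$, therefore satisfy $\sum_j\Delta_j=u(x)$ and $\sum_j2^{j\gamma/2}|\Delta_j|\le A_2$. Expand $u(x)^k=(\sum_j\Delta_j)^k$ and use the independence of the groups in (2.5). This gives
$$|\mathbb E\widetilde w(x)-F_D(u(x))|\le\sum_k|b_k|\sum_{j_1+\dots+j_k>M}\ \prod_{i=1}^k|\Delta_{j_i}|\le(6A_2)^D\,2^{-\gamma M/2}.$$
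Choose the integer $M_0$ so that the right-hand side is at most $e^{-D}$.

Next, the variance formula for Poisson sums, together with (5.6) and (5.7), yields
$$\operatorname{Var}\widehat u_{i,j}(x)\lesssim\frac{r^{(2-\nu)\beta}}{\lambda r^{2\beta}(2^{-j}r)^d}=\frac{2D}{nr^{\nu\beta+d}}\,2^{jd}\le2^{jd}.$$
A factor of level $j$ in (2.5) thus has root mean square at most $A_32^{jd/2}$. The factors in each product are independent, and for each $k$ there are $\binom{M+k}k\le2^{M+D}$ products. Hence
$$\{\mathbb E\widetilde w(x)^2\}^{1/2}\le6^D\,2^{M+D}A_3^D\,2^{dM/2}\le e^{A_4D},$$
where $A_4$ does not depend on $c_0$ or $W_0$. Take $W_0=2A_4+1$. Truncation at $W$ then changes the expectation by at most $\mathbb E\widetilde w(x)^2/W\le e^{-D}$. □

Since $W\le n^{c_0W_0}$, we may decrease $c_0$ so that $W\le n^{1/10}$ and
$$W^2\big(\sqrt{r\log n}+h^sr^{-\beta}\big)\le(\log n)^{-2}.\tag{5.9}$$

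*Evaluation of the bias.* The identity
$$F_D(\sin^2t)=\Big(\frac{\sin Dt}{D\sin t}\Big)^2$$
shows that $F_D(0)=1$, and that $0\le F_D(u)\le1$ and $uF_D(u)\le D^{-2}$ on $[0,1]$. Recall that $u=0$ on $\mathcal R$ and $\overline w=0$ outside $\Omega$. Lemmas 5.4 and 5.5 and $(F.2)$ now give
$$|\overline w|\le2,\qquad|\overline w|\,p\lesssim r^\beta D^{-2},\qquad\int g^2\overline wf\ge\frac\kappa{2L}\|g\|_2^2\quad\text{for }g\in\mathcal S.\tag{5.10}$$

Let $g^*\in\mathcal S$ be the unique solution of $\int g(a-g^*)\overline wf=0$ for all $g\in\mathcal S$. By Lemma 5.2, (5.1) and (5.10),
$$\|g^*-m_h\|_\infty\lesssim[g^*-m_h]_{\overline wf}=[a-m_h]_{\overline wf}\lesssim r^\beta D^{-2}+h^s.\tag{5.11}$$
In particular, $\|g^*\|_\infty\le2$, and $|a-g^*|\lesssim r^\beta$ on $\Omega$. Note that $g^*$ does not depend on $\mathcal D_3$ or $\mathcal D_4$.

*Evaluation of the fluctuations.* The field $\xi=(w-\overline w)f$ is centred, bounded by $2LW$, and independent across cells. For $\varphi\in\Phi$ with slab $\Sigma$, the definition of $g^*$ gives
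$$h^{-1}\int\varphi(a-g^*)wf=\sum_Qh^{-1}\int_Q\varphi(a-g^*)\xi.$$
The term indexed by $Q$ is $O(Wr^\beta\operatorname{vol}(Q\cap\Sigma)/h)$. The numbers $\operatorname{vol}(Q\cap\Sigma)/h$ sum to one and are at most $r^{d-1}\le r$. By Hoeffding's inequality, with high probability,
$$[a-g^*]_{wf}\lesssim Wr^\beta\sqrt{r\log n}.\tag{5.12}$$

It remains to check (5.2). Equip $\mathcal S$ with the $L^2$ inner product, and define self-adjoint operators by
$$\langle\Xi_Qg,g'\rangle=\int_Qgg'\xi,\qquad\langle E_Qg,g'\rangle=\int_Qgg'.$$
By (2.1), $|\langle\Xi_Qg,g'\rangle|\le2LW\sqrt{dr}\,\|g\mathbb 1_Q\|_2\|g'\|_2$. Hence $\Xi_Q^2\preceq4dL^2W^2r\,E_Q$, while $\sum_QE_Q$ is the identity. Inequality A.3 gives $\|\sum_Q\Xi_Q\|\lesssim W\sqrt{r\log n}=o(1)$ with high probability. Together with (5.10), this proves (5.2).

*Conclusion.* Lemma 5.3, (5.12) and (5.9) give
$$\|\widetilde m-g^*\|_\infty\lesssim W^2\big(r^\beta\sqrt{r\log n}+h^s\big)\le r^\beta(\log n)^{-2}.$$
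Combining this with (5.11) proves (3.1).

**Lower bound part**

The term $\rho_{0,n}$ was obtained in Paragraph 5.2, whose notation we keep. It suffices to prove (3.2) with $\rho_{\nu,n}$. We begin with two measures that are concentrated mostly at different points but have the same moments.

**Lemma 5.6.** *Let $0<\alpha\le1/2$, let $N\ge1$ be an integer, and set $\zeta=\alpha/(8N^2)$ and $v^\pm=(\pm\zeta,\mp\zeta)$. There are probability measures $\mu_\pm$ on $\{v^\pm\}\cup[\zeta,1]^2$, with $\mu_\pm\{v^\pm\}\ge1-\alpha$, whose moments agree up to total degree $N$.*

PROOF. Let $P$ be a polynomial of degree at most $N$ in two variables. Let $S$ and $S'$ be the maxima of $|P|$ on $[\zeta,1]^2$ and $[-\zeta,1]^2$. By Inequality A.4, both partial derivatives of $P$ are bounded by $2N^2S'$ on the larger square. Thus $S'\le S+8\zeta N^2S'$, so that $S'\le2S$. Consequently,
$$|P(v^+)-P(v^-)|\le8\zeta N^2S'\le2\alpha S.$$
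By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[\zeta,1]^2$, of total variation at most $2\alpha$, such that $\int P\,d\varsigma=P(v^+)-P(v^-)$ for all these $P$. Taking $P=1$ shows that its positive and negative parts $\varsigma^+,\varsigma^-$ have the same mass $t\le\alpha$. Let $\mu_\pm$ be the sum of $\varsigma^\mp$ and the unit mass at $v^\pm$, divided by $1+t$. □

*Construction of the priors.* Take $\alpha=(1-\kappa)/(2d\,4^d)$, $N=\lceil A_5\log n\rceil$ and $\theta=c_2r^\beta$, where $A_5$ and $c_2\le1$ are chosen below. Let $\omega\ge0$ be a $C^\infty$ function that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\omega(t-k)=1$. For $z\in\{0,\dots,1/r\}^d$, set $\omega_z(x)=\prod_\ell\omega(x_\ell/r-z_\ell)$. Then $\sum_z\omega_z=1$ on $I$, and $\int\omega_z\le r^d$.

Given a sign $\sigma$, draw the points $v_z=(v_z',v_z'')$ independently from $\mu_\sigma$, and set
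$$\begin{gathered}q_2=p_0+\theta\sum_z(v_z'-\sigma\zeta)\omega_z,\qquad q_3=p_0+\theta\sum_z(v_z''+\sigma\zeta)\omega_z,\\ m=m_*+\sigma\zeta\theta(\psi_3-\psi_2).\end{gathered}\tag{5.13}$$
The coefficients in both sums lie in $[0,2]$, so (5.4) holds for large $n$. The function $m$ is constant, which gives $(M.2)$. At most $2^d$ of the $\omega_z$ are nonzero at any point. Hence the derivatives of $p-2p_0$ of order $j\le\lceil\beta\rceil$ are $O(c_2r^{\beta-j})$, and $p-2p_0\in\mathcal H(\beta,L/2)$ for small $c_2$.

Call $z$ *active* if $v_z\ne v^\sigma$. Inactive indices contribute nothing to $p$. By Hoeffding's inequality, outside an event of probability at most $d(1+1/r)e^{-2\alpha^2/r}$, each layer $\{z:z_\ell=k\}$ has at most a fraction $2\alpha$ of active indices.

A coordinate hyperplane meets the sets $\{\omega_z>0\}$ of at most two parallel layers. Outside the exceptional event, every section of $\{p>0\}$ therefore has volume at most
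$$\frac1K+2\cdot2\alpha\Big(\frac2r\Big)^{d-1}(2r)^{d-1}=\frac1K+4^d\alpha\le\frac{1-\kappa}d.\tag{5.14}$$
By Remark 2.2, the law belongs to $\mathcal P_\nu$ with prior probability $1-o(1)$.

*Comparison of the two mixtures.* Since $\sum_z\omega_z=1$, (5.13) gives
$$p=2p_0+\theta\sum_z(v_z'+v_z'')\omega_z,$$
$$m-\psi_2q_2-\psi_3q_3=m_*-(\psi_2+\psi_3)p_0-\theta\sum_z(\psi_2v_z'+\psi_3v_z'')\omega_z.$$
The sign $\sigma$ has cancelled. By (5.3) and (5.5), the law $\mathbb Q_v$ of one observation is thus an affine function of $v=(v_z)$ that does not involve $\sigma$.

The same formulas define $\mathbb Q_v$ whenever every $v_z$ lies in $\mathcal V=\{v^+,v^-\}\cup[\zeta,1]^2$. The bounds stated after (5.5) remain valid, because $\theta\to0$ and $v_z'+v_z''\ge0$ on $\mathcal V$.

**Lemma 5.7.** *If $A_5$ is large enough, the mixtures of $\mathbb Q_v^{\otimes n}$ under the two priors are at total variation distance $O(1/n)$.*

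PROOF. Replace $\mu_+$ by $\mu_-$ at one index $z$ at a time. There are at most $n$ indices. By convexity, it suffices to bound each replacement by $O(n^{-2})$ with the other coordinates fixed in $\mathcal V$.

Let $\mathbb Q$ be the law with $v_z=(1,1)$. Changing $v_z$ to $y\in\mathcal V$ changes $q_0$, $q_1$ and $p$ by $O(\theta\omega_z)$. For $p^\circ$ there are two cases.

- If $\nu=1$, it changes by at most $\theta\omega_z$, and it is at least $\theta\omega_z$ under $\mathbb Q$.
- If $\nu=2$, it changes by $O(\theta r^dp_0)$, and it is at least $p_0$ under $\mathbb Q$.

The other probabilities in (5.5) are at least $1/8$. So the new law has a density $1+H_y$ with respect to $\mathbb Q$, where $H_y$ is affine in $y$, centred under $\mathbb Q$, and satisfies $\int H_y^2d\mathbb Q\lesssim\theta^\nu r^d$. Thus $\int H_y^2d\mathbb Q\le A_6\epsilon$, with $A_6$ independent of $A_5$.

Denoting the observations by $O_i$, expand
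$$\prod_{i=1}^n\{1+H_y(O_i)\}=\sum_{J\subset\{1,\dots,n\}}\ \prod_{i\in J}H_y(O_i).$$
By Lemma 5.6, the terms with $|J|\le N$ have equal integrals under $\mu_+$ and $\mu_-$. For fixed $y$, the remaining terms are orthogonal in $L^2(\mathbb Q^{\otimes n})$. If $A_5\ge\max(4,e^2A_6)$, the squared norm of their sum is at most
$$\sum_{j>N}\binom nj(A_6\epsilon)^j\le\sum_{j>N}\Big(\frac{eA_6\log n}j\Big)^j\le e^{-N}\le n^{-4}.$$
Each replacement therefore costs at most $2n^{-2}$ in $L^1$. □

*Conclusion.* Choose $\sigma$ uniformly at random and fix $x_0\in I$. An estimator whose error at $x_0$ is less than $\zeta\theta(\psi_3-\psi_2)$ recovers $\sigma$. By Lemma 5.7, under the joint law of the parameters and the data, every estimator satisfies
$$\mathbb P\big(|\check m_n(x_0)-m(x_0)|\ge\zeta\theta(\psi_3-\psi_2)\big)\ge\tfrac12-O(1/n).\tag{5.15}$$
We have $\zeta\theta\asymp r^\beta(\log n)^{-2}\asymp\rho_{\nu,n}$, and the prior gives mass $o(1)$ to laws outside $\mathcal P_\nu$. This proves (3.2). The last assertion of the theorem follows by comparing the exponents in $\rho_{0,n}$ and $\rho_{\nu,n}$. □

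### 5.4. Proof of Theorem 3.3

For each $i\ge1$, perform the construction (5.13) with $n=n_i$, and with $2^{-i}\alpha$ and $2^{-i}c_2$ in place of $\alpha$ and $c_2$. Use independent uniform signs and independent draws for different $i$. Add all the resulting perturbations to $(q_2,q_3,m)=(p_0,p_0,m_*)$.

Choose $n_1<n_2<\cdots$ so large that (5.4) holds, that $t_{n_i}\le8^{-i}$, and that the exceptional event preceding (5.14) has probability at most $2^{-i-2}$ at stage $i$. The Hölder norms and the section volumes contributed by the stages sum geometrically to the bounds used above. So the resulting law has a constant regression function, and belongs to $\mathcal P_\nu$ with prior probability at least $3/4$.

Condition on all stages other than $i$. They add a nonnegative function to $p$ and preserve the bounds stated after (5.5). The proof of Lemma 5.7 therefore applies at sample size $n_i$ with the same constants. By (5.15), there is a $c>0$ such that the events
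$$\mathcal E_i=\big\{|\check m_{n_i}(x_0)-m(x_0)|\ge c\,4^{-i}\rho_{\nu,n_i}\big\}$$
have probability at least $1/2-o(1)$ under the joint law.

By Fatou's lemma, infinitely many $\mathcal E_i$ occur with probability at least $1/2$. By Fubini's theorem, this happens with positive probability under some law in $\mathcal P_\nu$. Since $4^{-i}/t_{n_i}\to\infty$, the theorem follows. □

## Appendix

We collect the inequalities used above.

INEQUALITY A.1 ([2], Theorem 1). Let $S_n^\star$ be the Kaplan–Meier estimator of a survival function $S$, computed from $n$ i.i.d. nonnegative variables that are independently right censored by variables with survival function $S'$. For an absolute constant $c$ and all $x>0$,
$$\mathbb P\Big(\sqrt n\,\sup_tS'(t)|S_n^\star(t)-S(t)|>x\Big)\le2.5\,e^{-2x^2+cx}.$$

INEQUALITY A.2 (Bernstein). Let $\xi_1,\dots,\xi_n$ be i.i.d., with $|\xi_1|\le b$ and $\mathbb E\xi_1^2\le\sigma^2$. For an absolute constant $c$, with probability at least $1-2n^{-4}$,
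$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\le c\,(\sigma\sqrt\epsilon+b\epsilon),\qquad\epsilon=\frac{\log n}n.$$

INEQUALITY A.3 ([16], Theorem 1.3). Let $\Xi_k$ be independent, centred, self-adjoint $q\times q$ random matrices, with $\Xi_k^2\preceq B_k$ for deterministic matrices $B_k$. For all $x>0$,
$$\mathbb P\Big(\Big\|\sum_k\Xi_k\Big\|\ge x\Big)\le2q\exp\Big(-\frac{x^2}{8\|\sum_kB_k\|}\Big).$$

INEQUALITY A.4 (A. A. Markov). On an interval of length $l$, a polynomial $P$ of degree at most $N$ satisfies $\max|P'|\le(2N^2/l)\max|P|$.
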